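\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Ups}{\Upsilon}

\title{Neural network realization of binary refinement iterates via\\a minmod recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applying a binary refinement operator \(n\) times to a compactly supported continuous piecewise
linear function produces, by a theorem of Daubechies et al., the output of a ReLU network of fixed
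width and depth \(O(n)\).  We give a short and elementary proof of this theorem.

The minmod function commutes with multiplication by every real number.  As a result, it commutes
with all powers of the refinement operator on pairs of functions supported in one unit interval.
Every seed is a linear combination of hat functions of mesh \(\frac13\) and of minmods of scaled
neighboring hats, and so is the refinement of each hat.  The iterates of finitely many hats therefore
obey a closed recursion at each point.  The resulting network repeats one explicit two-layer block
and has depth \(2n+3\).  It uses no binary digits, residual dynamics, or selectors.
\end{abstract}

\section{Introduction}
\label{sec:int}

\subsection{Background and motivation}

A finitely supported real mask \((c_j)_{j\in\Z}\) defines the binary refinement operator
\begin{equation}
\label{eq:V}
        (Vf)(t)=\sum_{j\in\Z}c_jf(2t-j),
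\end{equation}
whose iterates underlie subdivision schemes and compactly supported wavelets \cite{subdivision}.
For a compactly supported continuous piecewise linear (CPwL) seed \(f\), the function \(V^nf\)
may have exponentially many pieces.  Daubechies et al.\ \cite{refinable} showed that a ReLU
network of fixed width and depth \(O(n)\) nevertheless computes it exactly.  This is also the main
theorem of Gantumur's paper \cite{atlas}, whose formulation we follow.

The proof in \cite{refinable} expresses \(V^nf(t)\) through a product of matrices chosen by the
binary digits of \(t\).  The digits are discontinuous, and most of the work goes into making these
choices with continuous operations.  Later proofs follow the residual orbit \(2^kt\bmod1\) on a
polygonal loop \cite{loop}, switch between two charts of that loop \cite{atlas}, or fold the orbit by
the tent map and use a cone switch \cite{folding}.  A memory that replays the orbit backward
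accommodates forcing terms \cite{memory}, and \cite{lattice} treats general lattices with uniformly
bounded weights.  Li and Wang have treated nonstationary binary matrix masks; we know their work
only from the account in \cite[Section~1]{lattice}.

The construction closest to ours is Gantumur's periodization argument \cite{period}.  It separates the
translates of a profile so that at most one is nonzero at each point, and a refinement step becomes a
constant matrix followed by clipping.  It still needs a controller for the residual orbit to supply the
clipping heights, amplitude bounds to scale them, and either a backward replay or two forward passes.
We also rely on separated translates, but we use them to move the nonlinearity through \(V^n\).  The
orbit then does not have to be computed at all.

\subsection{Main result and contribution}

We prove the realization theorem in the following form; Theorem~\ref{thm:main} gives the constants.

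\begin{theorem}[Main theorem, informal form]
Suppose that \(V\) preserves a support window \([0,L]\), and that \(f\) is a CPwL function supported
there.  There are ReLU networks \(\Phi\), \(F\), \(N_f\), of depths \(1\), \(2\), \(2\) and independent
of \(n\), such that
\[
        V^nf=N_f\circ\underbrace{F\circ\cdots\circ F}_{n\text{ times}}\circ\,\Phi
        \qquad\text{on }\R,\quad n\ge0.
\]
\end{theorem}

Here \(\Phi\) is a finite vector of hat functions.  The proof rests on one identity: for every CPwL
function \(g\) supported in a slightly enlarged window, there is a two-layer network \(N_g\) with
\[
        V^ng=N_g\circ V^n\Phi
        \qquad\text{for all }n\ge0.
\]
Taking for \(g\) the components of \(V\Phi\) gives the block \(F\), which sends \((V^n\Phi)(t)\) to
\((V^{n+1}\Phi)(t)\).  Taking \(g=f\) gives the output.

The argument is algebraic and holds on the whole line at once.  It needs no amplitude or Lipschitz
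estimates, no gluing of unit intervals, and no extension or representation theorem for multivariate
CPwL maps.  No result from the papers above is used.

The individual ingredients are familiar.  Decomposition of the seed into narrow hats appears in
\cite{refinable,atlas}, and hats with disjoint supports are processed together by ReLU networks in
\cite{nonlinear}.  Minmod is a standard slope limiter \cite{leveque}, formula \eqref{eq:U} for \(V^n\) is
basic in subdivision \cite{subdivision}, and \eqref{eq:expansion} is the classical Green's function
formula for the error of linear interpolation.  Our contribution is to combine them into a closed
recursion, through the commutation property in Lemma~\ref{lem:commutation}.

\subsection{Organization}

Section~\ref{sec:prelim} sets the conventions and proves the commutation property.
Section~\ref{sec:readout} constructs the networks \(N_g\).  Section~\ref{sec:realization} deduces the
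main theorem and then extends it to matrix masks and forcing terms.  Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}
\label{sec:prelim}

After fixing notation, we record the one property of \(V^n\) that the proof needs and introduce the
gate that commutes with it.

\subsection{Network classes and CPwL maps}

Write \(\sigma(u)=\ReLU(u)=\max\{u,0\}\).  The class \(\Ups_{W,D}(\ReLU;d,N)\) consists of the maps
\(\R^d\to\R^N\) computed by fully connected ReLU networks with \(D\) hidden layers of at most \(W\)
neurons each and an affine output layer.  Depths add under composition, and widths add when networks
of equal depth run in parallel.  Since \(u=\sigma(u)-\sigma(-u)\), two neurons carry a scalar through
a layer.

A compactly supported CPwL function \(g:\R\to\R\) has finitely many \emph{breakpoints}, that is,
points \(\xi\) at which the slope jump \([g']_\xi:=g'(\xi+)-g'(\xi-)\) is nonzero.

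\subsection{The refinement operator and the support window}

As in \cite{atlas}, let \(L\ge1\) be an integer such that
\begin{equation}
\label{eq:window}
        \supp g\subset[0,L]\quad\Longrightarrow\quad\supp Vg\subset[0,L].
\end{equation}
This just says that \(c_j=0\) unless \(0\le j\le L\).  Indeed, if \(g\) is a tent with support
\([0,1]\) or \([L-1,L]\), the terms of \eqref{eq:V} are nonzero on disjoint intervals.  Hence
\(c_j\ne0\) forces \(j\ge0\) in the first case and \(j\le L\) in the second.  The converse is immediate.

By a \emph{synthesis operator} we mean a linear operator of the form
\begin{equation}
\label{eq:U}
        (Ug)(t)=\sum_{k\in\Z}a_k\,g(\lambda t-k),
\end{equation}
with a dilation \(\lambda>0\) and a finitely supported real sequence \((a_k)\).  It acts on vectors of
functions componentwise.  The identity is a synthesis operator, and if \(U\) is one, then so is \(UV\),
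because
\begin{equation}
\label{eq:UV}
        (UVg)(t)=\sum_{k,j}a_kc_j\,g\bigl(2\lambda t-(2k+j)\bigr).
\end{equation}
Thus \(V^n\) is a synthesis operator for every \(n\ge0\).  Its coefficients will never be needed.

\subsection{The minmod gate and exact commutation}

The \emph{minmod} \(\mu(u,v)\) is the median of the three numbers \(0,u,v\).  For \(u,v\ge0\) it equals
\(\min\{u,v\}\).  Multiplication by a real number preserves or reverses order, and in both cases it
takes the median to the median.  Therefore
\begin{equation}
\label{eq:homogeneity}
        \mu(au,av)=a\,\mu(u,v)
        \qquad\text{for every }a\in\R.
\end{equation}
The gate is a ReLU network of width \(4\) and depth \(2\):
\begin{equation}
\label{eq:gate}
\begin{aligned}
        \mu(u,v)
        &=\sigma\bigl(\min\{u,v\}\bigr)-\sigma\bigl(\min\{-u,-v\}\bigr)\\
        &=\sigma\bigl(\sigma(u)-\sigma(u-v)\bigr)-\sigma\bigl(\sigma(-u)-\sigma(v-u)\bigr).
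\end{aligned}
\end{equation}
Here we used \(\min\{u,v\}=u-\sigma(u-v)\), and \(\sigma(u-w)=\sigma(\sigma(u)-w)\) for \(w\ge0\).

\begin{lemma}[Exact commutation]
\label{lem:commutation}
Let \(g,h:\R\to\R\) vanish outside the same open interval \(J\) of length one.  Then every synthesis
operator \(U\) satisfies
\[
        U\bigl(\mu(g,h)\bigr)=\mu(Ug,Uh),
\]
where \(\mu\) is applied pointwise.
\end{lemma}

\begin{proof}
Fix \(t\in\R\).  At most one of the points \(\lambda t-k\), \(k\in\Z\), lies in \(J\).  If none does,
both sides vanish at \(t\).  If \(x=\lambda t-k\) does, the two sides are \(a_k\,\mu(g(x),h(x))\) and
\(\mu(a_kg(x),a_kh(x))\), which agree by \eqref{eq:homogeneity}.
\end{proof}

\section{Scalar readout from hat functions}
\label{sec:readout}

In this section we recover \((Ug)(t)\) from the images under \(U\) of finitely many hats, evaluated
at the same point \(t\).  The nodal hats of the grid \(\frac13\Z\) are
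\begin{equation}
\label{eq:hats}
        \varphi_i(t):=\sigma\bigl(1-|3t-i|\bigr)
        =\sigma(3t-i+1)-2\sigma(3t-i)+\sigma(3t-i-1),
        \qquad i\in\Z.
\end{equation}
The mesh is chosen so that Lemma~\ref{lem:commutation} applies to neighbors: both \(\varphi_i\) and
\(\varphi_{i+1}\) vanish outside \((\frac{i-1}3,\frac{i+2}3)\), which has length one.  Set
\[
        K:=\bigl[-\tfrac13,L+\tfrac13\bigr],
        \qquad
        I:=\{-1,0,\ldots,3L+1\},
        \qquad
        \Phi:=(\varphi_i)_{i\in I}:\R\to\R^I.
\]
Thus \(I\) indexes the grid points in \(K\).

Let \(g\) be CPwL with \(\supp g\subset K\), and let \(X_g\) be the set of its breakpoints outside
\(\frac13\Z\).  For \(\xi\in X_g\), write \(3\xi=i_\xi+\theta_\xi\) with \(i_\xi\in\Z\) and
\(0<\theta_\xi<1\).  Since \(\xi\in K\), both \(i_\xi\) and \(i_\xi+1\) belong to \(I\).  Define
\(N_g:\R^I\to\R\) by
\begin{equation}
\label{eq:readout}
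        N_g(z):=\sum_{i\in I}g(i/3)\,z_i
        -\frac13\sum_{\xi\in X_g}[g']_\xi\,
        \mu\bigl(\theta_\xi z_{i_\xi},(1-\theta_\xi)z_{i_\xi+1}\bigr).
\end{equation}

\begin{proposition}[Scalar readout]
\label{prop:readout}
For every CPwL function \(g\) supported in \(K\) and every synthesis operator \(U\),
\[
        (Ug)(t)=N_g\bigl((U\Phi)(t)\bigr),
        \qquad t\in\R.
\]
\end{proposition}

\begin{proof}
For \(\xi\in X_g\), abbreviate \(i=i_\xi\) and \(\theta=\theta_\xi\), and put
\[
        \psi_\xi:=\mu\bigl(\theta\varphi_i,(1-\theta)\varphi_{i+1}\bigr)
        =\min\bigl\{\theta\varphi_i,(1-\theta)\varphi_{i+1}\bigr\}.
\]
This function vanishes outside the cell \((\frac i3,\frac{i+1}3)\).  On the cell it equals
\(\min\{\theta(1-s),(1-\theta)s\}\), where \(s=3t-i\).  Its only breakpoint off the grid is therefore
\(\xi\), where its slope drops from \(3(1-\theta)\) to \(-3\theta\), a jump of \(-3\).

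It follows that \(g+\frac13\sum_{\xi\in X_g}[g']_\xi\psi_\xi\) has no breakpoints off the grid and agrees
with \(g\) on the grid.  It is thus the nodal interpolant of \(g\), which gives
\begin{equation}
\label{eq:expansion}
        g=\sum_{i\in I}g(i/3)\,\varphi_i-\frac13\sum_{\xi\in X_g}[g']_\xi\,\psi_\xi .
\end{equation}
Now apply \(U\) to both sides.  By Lemma~\ref{lem:commutation},
\(U\psi_\xi=\mu\bigl(\theta_\xi U\varphi_{i_\xi},(1-\theta_\xi)U\varphi_{i_\xi+1}\bigr)\), so the
right-hand side becomes \(N_g\circ U\Phi\).
\end{proof}

\section{Realization of the refinement iterates}
\label{sec:realization}

We now apply the readout to the refined hats themselves.  This closes the recursion and proves the
theorem.

\subsection{The hat recursion and the main theorem}

Let \(i\in I\) and \(0\le j\le L\).  If \(\varphi_i(2t-j)\ne0\), then \(-\frac23<2t<2L+\frac23\), so
\(t\in K\).  Hence \(V\varphi_i\) is a CPwL function supported in \(K\), and we may define
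\begin{equation}
\label{eq:F}
        F:=\bigl(N_{V\varphi_i}\bigr)_{i\in I}:\R^I\to\R^I.
\end{equation}

\begin{theorem}[Exact realization of binary refinement iterates]
\label{thm:main}
Let the operator \eqref{eq:V} satisfy \eqref{eq:window}.  Let \(f:\R\to\R\) be CPwL, with
\(\supp f\subset[0,L]\) and at most \(m\) breakpoints.  Then, for every \(n\ge0\),
\begin{equation}
\label{eq:main}
        V^nf=N_f\circ F^{\circ n}\circ\Phi\in\Ups_{C_0,\,2n+3}(\ReLU;1,1),
        \qquad
        C_0:=\max\{18L+14,\;4m+2\}.
\end{equation}
In particular, \(V^nf\in\Ups_{C_0,5n}(\ReLU;1,1)\) for \(n\ge1\).  All weights and biases can be taken
from one finite set that does not depend on \(n\).
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:readout} with \(U=V^n\), first to each \(g=V\varphi_i\) and then to
\(g=f\).  This gives
\[
        V^{n+1}\Phi=V^n(V\Phi)=F\circ V^n\Phi,
        \qquad
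        V^nf=N_f\circ V^n\Phi.
\]
The identity in \eqref{eq:main} follows by induction.

It remains to count neurons.  By \eqref{eq:hats}, the map \(\Phi\) has depth \(1\) and width \(3L+5\).
The readout \(N_f\) combines one linear form and at most \(m\) gates, so by \eqref{eq:gate} it has depth
\(2\) and width \(4m+2\).  The breakpoints of \(V\varphi_i\) lie in \(\frac16\Z\), so every
\(\theta_\xi\) occurring in \(F\) equals \(\frac12\).  All components of \(F\) are therefore linear
combinations of the \(3L+3\) coordinates \(z_k\) and the \(3L+2\) gates \(\mu(z_k,z_{k+1})\).  Thus \(F\)
has depth \(2\) and width \(2(3L+3)+4(3L+2)=18L+14\).

The composition has width \(C_0\) and depth \(1+2n+2\).  For \(n\ge1\), identity layers pad the depth
to \(5n\).  Each affine map in the network comes from a fixed block or from the junction of two fixed
blocks, which proves the last assertion.
\end{proof}

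\begin{remark}[The block in closed form]
Put \(w_{2k+1}:=2\mu(z_k,z_{k+1})\) for \(-1\le k\le3L\), and
\(w_{2k}:=z_k-\frac12(w_{2k-1}+w_{2k+1})\) for \(0\le k\le3L\).  Then
\[
        F(z)_i=\sum_{j=0}^Lc_j\,w_{i+3j},
        \qquad i\in I.
\]
Indeed, \(z=\Phi(t)\) gives \(w_r=\varphi_r(2t)\), so both sides equal \((V\varphi_i)(t)\).  Their
coefficients then agree, because the functions \(\varphi_k\) and \(\mu(\varphi_k,\varphi_{k+1})\) are
linearly independent.
\end{remark}

\begin{remark}[Why no selector is needed]
Write \(V^n\) in the form \eqref{eq:U}.  Each state coordinate \((V^n\varphi_i)(t)\) is a single product
\(a_k\varphi_i(2^nt-k)\), with \(k\) depending on \(t\).  The adjoint cascade of \cite{atlas} tracks the
coefficients and the residual position in separate variables, and must switch when \(k\) changes.
Here only their product is stored, and \(k\) changes only where that product is zero.
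\end{remark}

\subsection{Matrix masks and forcing terms}

Since Proposition~\ref{prop:readout} holds for every synthesis operator, it also handles the
one-dimensional recursions of the kind studied in \cite{loop,memory,folding}.  Fixed width and linear
depth are known in the setting below \cite{lattice,period}.  We include it because the present
argument needs no backward replay.

\begin{corollary}[Stage-dependent affine refinement]
Fix integers \(M\ge2\) and \(p,L,m\ge1\).  Let \(B_0,\ldots,B_n:\R\to\R^p\) have CPwL components, each
supported in \([0,L]\) and with at most \(m\) breakpoints.  Given matrices
\(A_{r,j}\in\R^{p\times p}\), set \(\gamma_0:=B_0\) and
\[
        (V_rg)(t):=\sum_{j=0}^{(M-1)L}A_{r,j}\,g(Mt-j),
        \qquad
        \gamma_r:=V_r\gamma_{r-1}+B_r,
        \qquad 1\le r\le n.
\]
Then \(\gamma_n\in\Ups_{W,\,2n+3}(\ReLU;1,p)\), where \(W\) depends only on \(M,p,L,m\).
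\end{corollary}

\begin{proof}
Put \(U_n:=\operatorname{Id}\) and \(U_{r-1}:=U_rV_r\), so that \(\gamma_n=\sum_{r=0}^nU_rB_r\).
View \(U_r\) and \(V_r\) as \(p\times p\) matrices of scalar operators.  As in \eqref{eq:UV}, each entry
\(U_r^{ab}\) is a synthesis operator with dilation \(M^{n-r}\).  Each function \(V_r^{bc}\varphi_i\)
vanishes unless \(-\frac23<Mt<ML+\frac23\), so it is supported in \(K\), and its breakpoints lie in
\(\frac1{3M}\Z\).  With \(Z_r^{ab}:=U_r^{ab}\Phi\), Proposition~\ref{prop:readout} gives
\[
        (Z_{r-1}^{ac})_i=\sum_{b=1}^pN_{V_r^{bc}\varphi_i}\circ Z_r^{ab},
        \qquad
        (U_rB_r)^a=\sum_{b=1}^pN_{B_r^b}\circ Z_r^{ab}.
\]
The number of gates in these formulas is bounded in terms of \(M,p,L,m\).  One layer computes
\(Z_n^{ab}=\delta_{ab}\Phi\).  For \(r=n,\ldots,1\), two further layers pass from \(Z_r\) to \(Z_{r-1}\)
and add \(U_rB_r\) to a running sum.  Two final layers add \(U_0B_0\).
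\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The realization theorem for binary refinement follows from two facts: neighboring hats generate all
compactly supported CPwL functions through the minmod gate, and on such pairs the gate commutes with
\(V^n\).  The network makes one pass, keeps a state of \(3L+3\) numbers, and applies the same two layers
at every step.  The same readout covers matrix masks, integer dilations, and forcing terms in one
variable.  The multivariate theorems of \cite{lattice,period} are not treated here.

\end{document}
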